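# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE OF THE CONSTRAINED GAUSS–NEWTON METHOD WITH CUBIC REGULARIZATION UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give an elementary proof of the theorem of Izmailov and Solodov on local quadratic convergence of the cubically regularized Gauss–Newton method for equations over a closed convex set. The assumptions are theirs. Near a possibly nonisolated solution, the derivative is Lipschitz-continuous, the constrained error bound holds, and the regularization parameter lies between a positive multiple of the residual and a constant. The proof rests on one comparison of objective values of the subproblem and on the triangle inequality. It uses no optimality conditions, no stability result for generalized equations, and no abstract convergence theorem. A second comparison yields the inexact version of the theorem, with the original tolerance.

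**Key words:** constrained equation; Gauss–Newton method; cubic regularization; error bound; nonisolated solution; quadratic convergence.

**AMS subject classifications.** 65J15, 49M15.

## 1 Introduction

Given a mapping $\Phi:\mathbb{R}^p\to\mathbb{R}^q$ and a nonempty closed convex set $P\subset\mathbb{R}^p$, consider the constrained equation

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

and let $U$ be its solution set. From a point $u\in P\setminus U$, the Gauss–Newton method with cubic regularization moves to $u+v$, where $v$ solves

$$\text{minimize}\quad \frac12\|\Phi(u)+\Phi'(u)v\|^2+\frac13\sigma(u)\|v\|^3\quad\text{subject to}\quad u+v\in P, \tag{1.2}$$

with a parameter $\sigma(u)>0$. At points $u\in U$, one takes $v=0$. The main result of Izmailov and Solodov [1, Theorem 2.2] says that this method converges quadratically near a solution where $\Phi'$ is locally Lipschitz-continuous and an error bound holds, provided $\sigma$ is locally bounded and $\Phi(u)=O(\sigma(u))$. Our purpose is to give a simpler proof of that result.

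Cubic regularization goes back to [2, 3] in optimization. The use of error bounds for equations with nonisolated solutions begins with the Levenberg–Marquardt method, whose regularization term is quadratic. Yamashita and Fukushima [4] treated the parameter $\|\Phi(u)\|^2$ by comparing the computed step with the step to a nearest solution, and this argument was carried over to constrained equations in [5]. The parameters $\|\Phi(u)\|^\theta$ with $\theta\in[1,2]$ were handled by further tools: the singular value decomposition in the unconstrained case [6], and stability of a generalized equation in the constrained case [7]. See also [8, 9] for parameters proportional to the residual and for composite problems. For the cubically regularized Gauss–Newton model without constraints, with adaptively chosen parameters, quadratic convergence under an error bound is due to Bellavia and Morini [10].

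The proof in [1] has four stages. The comparison from [4, 5] bounds the length of the step. The optimality condition for (1.2) is then rewritten as a perturbation of the stationarity condition for minimizing $\|\Phi\|^2/2$ over $P$, and the four terms of the perturbation are estimated. Next, the upper-Lipschitz stability result [7, Lemma 1] turns this into a bound on the distance from $u+v$ to $U$. Finally, convergence is obtained from the abstract framework of [11].

We show that the second and third stages are unnecessary, because the comparison made in the first stage, inequality (2.9) in [1], already contains the quadratic estimate. The point is to keep both cubic terms in that inequality. Their difference is controlled by $\operatorname{dist}(u,U)-\|v\|$, and

$$\operatorname{dist}(u,U)-\|v\|\le \operatorname{dist}(u+v,U). \tag{1.3}$$

The right-hand side is the quantity to be estimated, and it can be absorbed. This use of (1.3) is what we add to [1]. The comparison itself, and the geometric series argument that we write out in place of [11], are standard; see [4, 5, 6].

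Section 2 contains the proof, followed by an example and two by-products. Section 3 recovers the result on inexact steps, [1, Theorem 3.1]. The separate result of [1] on linear convergence to singular solutions is not considered here.

As for notation, norms are Euclidean, $\operatorname{dist}(u,U)=\inf_{z\in U}\|u-z\|$, and $B(u,\varepsilon)$ is the closed ball with center $u$ and radius $\varepsilon$. All $O$-estimates refer to $u\in P$ tending to a fixed solution $\bar u$, with constants independent of $u$ and of the step. As in [1], speaking of the iterates from an arbitrary starting point presupposes that $\Phi'$ exists at them, so that (1.2) makes sense. The convergence assertions involve $\Phi'$ only near $\bar u$.

## 2 Quadratic convergence under the error bound

The constrained error bound at $\bar u\in U$ is the property

$$\operatorname{dist}(u,U)=O(\|\Phi(u)\|), \tag{2.1}$$

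and the requirements on the regularization parameter are

$$\|\Phi(u)\|=O(\sigma(u)),\qquad \sigma(u)=O(1). \tag{2.2}$$

The following is [1, Theorem 2.2].

**Theorem 2.1** *Suppose that $P$ is closed and convex, that $\bar u\in U$, and that $\Phi$ has a Lipschitz-continuous derivative in a neighborhood of $\bar u$. Let $\sigma:P\to\mathbb{R}_+$ be positive on $P\setminus U$, and let (2.1) and (2.2) hold.*

*Then each $u^0\in P$ determines exactly one sequence $\{u^k\}$ of iterates of the method. Given $\varepsilon>0$, for all $u^0\in P$ sufficiently close to $\bar u$ this sequence stays in $B(\bar u,\varepsilon)$ and converges Q-quadratically to a point $u^*\in U$.*

**Proof.** For $u\in P\setminus U$, the objective function of (1.2) is continuous, coercive and strictly convex. Hence the step exists and is unique, which gives the first assertion.

Since $\Phi'$ is Lipschitz-continuous near $\bar u$, there is $L\ge0$ such that

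$$\|\Phi(z)-\Phi(u)-\Phi'(u)(z-u)\|\le L\|z-u\|^2\quad\text{for all } u,\,z \text{ near } \bar u. \tag{2.3}$$

Take $u\in P\setminus U$ close to $\bar u$, let $v$ solve (1.2), and put

$$d=\operatorname{dist}(u,U),\quad d_+=\operatorname{dist}(u+v,U),\quad s=\|v\|,\quad r=\|\Phi(u)+\Phi'(u)v\|.$$

As $U$ is closed near $\bar u$ and $d\le\|u-\bar u\|$, there is $\widehat u\in U$, also close to $\bar u$, with $\|\widehat u-u\|=d>0$. The step $\widehat u-u$ is feasible in (1.2), and $\|\Phi(u)+\Phi'(u)(\widehat u-u)\|\le Ld^2$ by (2.3). Comparing the objective values at $v$ and at $\widehat u-u$, we get

$$r^2\;\le\; L^2d^4+\frac23\sigma(u)(d^3-s^3)\;\le\; L^2d^4+2\sigma(u)d^2(d-s). \tag{2.4}$$

The second inequality holds whatever the sign of $d-s$, because $s^3\ge d^3+3d^2(s-d)$ by convexity of the cube on $\mathbb{R}_+$.

The right-hand side of (2.4) must be nonnegative, and $d=O(\sigma(u))$ by (2.1) and (2.2). Therefore,

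$$s\le d+\frac{L^2d^2}{2\sigma(u)}=O(d). \tag{2.5}$$

In particular, $u+v\in P$ is close to $\bar u$. The triangle inequality, (2.1) at $u+v$, (2.3) and (2.5) give, in this order,

$$d-s\le d_+=O(\|\Phi(u+v)\|)=O(r+Ls^2)=O(r+d^2). \tag{2.6}$$

Insert this bound on $d-s$ into (2.4). Since $\sigma$ is bounded, we obtain, for some constant $M$,

$$r^2\le M(d^4+d^2r). \tag{2.7}$$

Thus $t=r/d^2$ satisfies $t^2\le M(1+t)$, so that $t\le M+1$. By (2.6), $d_+=O(d^2)$.

We have shown that there is $C>0$ such that

$$\|v\|\le C\operatorname{dist}(u,U),\qquad \operatorname{dist}(u+v,U)\le C(\operatorname{dist}(u,U))^2 \tag{2.8}$$

for all $u\in P$ near $\bar u$. This includes $u\in U$, where $v=0$.

It remains to sum a geometric series. Decrease $\varepsilon$ so that (2.8) holds on $P\cap B(\bar u,\varepsilon)$, the set $U\cap B(\bar u,2\varepsilon)$ is closed, and $C\varepsilon\le1/2$. Let $\|u^0-\bar u\|\le\varepsilon/(1+2C)$, and write $d_k=\operatorname{dist}(u^k,U)$. If $u^0,\dots,u^k\in B(\bar u,\varepsilon)$, then $d_{j+1}\le Cd_j^2\le d_j/2$ for $j\le k$, and hence

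$$\|u^{k+1}-\bar u\|\le\|u^0-\bar u\|+C\sum_{j=0}^k d_j\le(1+2C)\|u^0-\bar u\|\le\varepsilon.$$

By induction, all iterates lie in $B(\bar u,\varepsilon)$, and $d_{k+1}\le d_k/2$ for all $k$. Consequently $\sum_{j\ge k}\|u^{j+1}-u^j\|\le 2Cd_k$. The sequence therefore has a limit $u^*$, which belongs to $U$ since $d_k\to0$. Finally,

$$\|u^{k+1}-u^*\|\le 2Cd_{k+1}\le 2C^2d_k^2\le 2C^2\|u^k-u^*\|^2. \qquad ∎$$

The simplest linear equation shows why the term $s^3$ in (2.4) has to be kept.

**Example 2.1** As in [1, Example 2.1], take $\Phi(u)=u$ on $P=\mathbb{R}$, so that (2.3) holds with $L=0$. Let $\sigma\equiv1$. The step is directed towards $0$, and its length satisfies $s+s^2=d$. Thus $r=d_+=d-s=s^2$, and (1.3) is an equality. Dropping $s^3$ from (2.4) leaves $r^2\le 2d^3/3$, which gives only the order $3/2$. Keeping it gives $r^2\le 2d^2r$, that is, $d_+\le 2d^2$.

**Remark 2.1** Convexity of $P$ served only to make the step unique. If $P$ is merely closed, (1.2) still has global solutions. Under the remaining assumptions of Theorem 2.1, the same proof gives the convergence assertion for every sequence generated by such solutions.

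**Remark 2.2** Replace the regularization term in (1.2) by $\sigma(u)\|v\|^\alpha/\alpha$, with $\alpha>1$. Since $s^\alpha\ge d^\alpha+\alpha d^{\alpha-1}(s-d)$, the final bound in (2.4) holds with $\widetilde\sigma=\sigma(u)d^{\alpha-3}$ in place of $\sigma(u)$. The rest of the proof needs only $d=O(\widetilde\sigma)$ and $\widetilde\sigma=O(1)$. Under the smoothness assumption and (2.1), the quantities $d$ and $\|\Phi(u)\|$ are of the same order. Hence the conclusion holds for $\sigma(u)=\|\Phi(u)\|^\theta$ on $P\setminus U$ whenever $3-\alpha\le\theta\le4-\alpha$. For $\alpha=2$, this reproves quadratic convergence of the exact Levenberg–Marquardt method in the range $\theta\in[1,2]$ of [6, 7].

## 3 Inexact steps

Following [1, Section 3], we now accept at $u\in P\setminus U$ any $v$ such that $u+v\in P$ and

$$w\in(\Phi'(u))^\top(\Phi(u)+\Phi'(u)v)+\sigma(u)\|v\|v+N_P(u+v)\quad\text{for some } w \text{ with } \|w\|\le\psi(u). \tag{3.1}$$

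Here $N_P$ is the normal cone of convex analysis, and the tolerance $\psi:P\to\mathbb{R}_+$ satisfies

$$\psi(u)=O(\sigma(u)\|\Phi(u)\|^2). \tag{3.2}$$

To handle the error $w$, we make one more comparison, with a solution nearest to the new iterate. Such a point is a familiar test point in arguments based on first-order conditions; see, e.g., [12].

Let the assumptions of Theorem 2.1 hold, and keep the notation $d$, $d_+$, $s$, $r$, $\widehat u$ from its proof. Since $\Phi(u)=\Phi(u)-\Phi(\widehat u)=O(d)$, we have $\|w\|=O(\sigma(u)d^2)$. By convexity, the inclusion in (3.1) says that $v$ solves (1.2) with $\langle w,\cdot\rangle$ subtracted from the objective function. Hence, by (2.3), every $z\in U$ near $\bar u$ satisfies

$$r^2\le L^2\|z-u\|^4+\frac23\sigma(u)\left(\|z-u\|^3-s^3\right)+2\|w\|\,\|u+v-z\|. \tag{3.3}$$

First take $z=\widehat u$, so that $\|u+v-z\|\le s+d$. Dividing (3.3) by $\sigma(u)$, and using $r^2\ge0$ and $d=O(\sigma(u))$, we find that $s^3=O(d^3+d^2s)$. In other words, $(s/d)^3=O(1+s/d)$, which forces $s=O(d)$. Thus $u+v$ is close to $\bar u$, and (2.6) holds as before.

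Next take for $z$ a point of $U$ nearest to $u+v$, and put $a=\|z-u\|$. Then $a-s\le d_+$ and $a\le s+d_+\le 2s+d=O(d)$. Since $a^3-s^3\le3a^2(a-s)\le 3a^2d_+$ and $\sigma$ is bounded, (3.3) and (2.6) yield

$$r^2\le L^2a^4+2\left(\sigma(u)a^2+\|w\|\right)d_+=O(d^4+d^2d_+)=O(d^4+d^2r).$$

This is (2.7), and from there the proof of Theorem 2.1 applies unchanged. Acceptable steps always exist, because the exact step satisfies (3.1) with $w=0$. We have thus proved [1, Theorem 3.1]:

**Theorem 3.1** *In the setting of Theorem 2.1, let $\psi$ satisfy (3.2). From each $u^0\in P$ one can generate a sequence $\{u^k\}$ whose steps satisfy (3.1) at iterates outside $U$ and vanish at iterates in $U$. Given $\varepsilon>0$, every such sequence with $u^0$ sufficiently close to $\bar u$ stays in $B(\bar u,\varepsilon)$ and converges Q-quadratically to a point of $U$.*
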